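\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=0.92in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\DF}{{D\rightarrow F}}
\newcommand{\FG}{{F\rightarrow G}}
\newcommand{\DG}{{D\rightarrow G}}

\title{A Linear Program for the Exact Parallel Oracle Complexity of High-Dimensional Smooth Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study first-order algorithms for high-dimensional smooth convex minimization that run for $N$ rounds, with an arbitrary finite number of queries per round. For every $N$, we show that the minimax final gradient norm (squared) or suboptimality over all such algorithms, deterministic or randomized, is exactly the value of an explicit infinite-dimensional linear program. Each feasible point of the program defines a hard function of $N+2$ variables. The optimal value is approached by fixed-step methods that return their best query. For the gradient norm, this value is strictly smaller than the rates of OGM-G and the Lemniscate method for every $N$, although these two methods remain optimal among parallel fixed-step methods whose output is prescribed. We also prove that the two gradient norm complexities have leading constants, which are at least $3/4$ of those of OGM-G and Lemniscate. The lower bounds apply to sequential algorithms as well, whose exact gradient norm complexity we do not determine.
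\end{abstract}

\section{Introduction}
Let $f\colon\R^d\to\R$ be convex with a $1$-Lipschitz gradient, and let it attain its minimum $f_\star$ at $x_\star$. Algorithms start from $x_0=0$. An initial condition and a performance measure $\E(f,x)$ define a design problem, and we consider the three standard ones:
\[
\begin{array}{lll}
\DF: & \frac12\|x_\star\|^2\le1, & \E(f,x)=f(x)-f_\star,\\[1mm]
\FG: & f(0)-f_\star\le1, & \E(f,x)=\frac12\|\nabla f(x)\|^2,\\[1mm]
\DG: & \frac12\|x_\star\|^2\le1, & \E(f,x)=\frac12\|\nabla f(x)\|^2.
\end{array}
\]
Grimmer, Jo, and Park~\cite{GJP} solved these problems over $N$-step fixed-step methods. The unique solutions are OGM~\cite{KF16}, OGM-G~\cite{KF21}, and the Lemniscate method~\cite{KRD}. We write $r^{\rm seq}_N$ for their rates, which are $1/\theta_N^2$, $1/\theta_N^2$, and $1/\Omega_N^2$, respectively. For $\DF$, a matching hard function shows that no deterministic algorithm does better~\cite{Drori17}. For the gradient norm, the lower bounds of~\cite{GJP} constrain the proofs available to a fixed-step method and provide no such function. This leaves open how well unrestricted algorithms can do, and whether the classical zero-chain technique could ever prove that OGM-G and Lemniscate are optimal.

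Lower bounds from zero-chain functions count rounds of queries, however many queries each round contains. We therefore work in the following model. An algorithm with $N\ge1$ \emph{rounds} and \emph{width} $K$ receives $f(0)$ and $\nabla f(0)$ in round $0$. In each round $t=1,\dots,N$, it chooses at most $K$ points using the answers from earlier rounds, and receives $f$ and $\nabla f$ at those points. It then outputs one of its queries. Set
\[
r^{\rm rand}_N=\inf_K\ \sup_d\ \inf_{\text{algorithms}}\ \sup_f\ \mathbb E\,\E(f,x_{\rm out}),
\]
where algorithms may be randomized, and define $r^{\rm det}_N$ likewise for deterministic algorithms. No span condition is imposed.

In a \emph{parallel fixed-step method}, every query is a linear combination of gradients from earlier rounds, with coefficients chosen in advance. Let $r^{\rm sel}_N$ be the infimum of the worst-case performance, over all $d$, of such methods when they output their best query. Let $r^{\rm lin}_N$ be the same infimum when the index of the output is also chosen in advance. Clearly
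\[
r^{\rm rand}_N\le r^{\rm det}_N\le r^{\rm sel}_N\le r^{\rm lin}_N\le r^{\rm seq}_N .
\]

Our main result identifies the first three quantities with the value $v_N$ of a linear program. Its variables are a scalar $r$ and, for each $\tau=(\tau_0,\dots,\tau_{N+1})\in(0,\infty)^{N+2}$, numbers $U(\tau)\ge0$ and $a_0(\tau),\dots,a_{N+1}(\tau)\ge0$. It maximizes $r$ subject to
\begin{align}
&\sum_s(\tau_s-\tau_s')\,a_s(\tau)\ \le\ U(\tau')-U(\tau)\ \le\ \sum_s\frac{\tau_s}{\tau_s'}(\tau_s-\tau_s')\,a_s(\tau)&&\forall\,\tau,\tau',\label{eq:L1}\\
&a_s(\tau)=0&&\text{if $\tau_t=1$ for some $t<s$},\label{eq:L2}\\
&\begin{cases}U(\one)\le1&\text{for }\FG,\\ U(c\one)\le1/c\quad\forall c>0&\text{for }\DF,\ \DG,\end{cases}\label{eq:L3}\\
&\begin{cases}r\le\sum_sa_s(\tau)&\text{for }\FG,\ \DG,\\ r\le U(\tau)-\sum_s(\tau_s-1)a_s(\tau)&\text{for }\DF,\end{cases}&&\text{if $\tau_N=1$}.\label{eq:L4}
\end{align}
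We prove the following three theorems. Chains, our version of zero-chain functions, are defined in Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:lp}
For each of the three problems and every $N\ge1$,
\[
r^{\rm rand}_N=r^{\rm det}_N=r^{\rm sel}_N=v_N .
\]
Moreover, $v_N$ is the largest value of an admissible chain, and it is attained by a scalar chain on $\R^{N+2}$.
\end{theorem}

\begin{theorem}\label{thm:gap}
For $\FG$ and $\DG$ and every $N\ge1$, one has $v_N<r^{\rm lin}_N=r^{\rm seq}_N$.
\end{theorem}

\begin{theorem}\label{thm:limit}
With $\varpi\approx2.622$ the lemniscate constant, the following limits exist and satisfy
\[
\frac32\le\lim_{N\to\infty}N^2v_N^{\FG}\le2,
\qquad
36\le\lim_{N\to\infty}N^4v_N^{\DG}\le\varpi^4\approx47.3 .
\]
\end{theorem}

Theorem~\ref{thm:lp} says that the two standard tools of this area are complete for round complexity. Every valid lower bound is witnessed by a zero-chain function. Every achievable guarantee is approached by a fixed-step method with a final selection. The minimax problem over arbitrary algorithms is thereby a convex problem, even though the usual formulation of fixed-step design is bilinear.

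Theorem~\ref{thm:gap} shows that no chain can prove the optimality of OGM-G or Lemniscate for any $N$. It also extends the optimality theorems of~\cite{GJP} to every width, so a parallel fixed-step method gains only through its final selection. Theorem~\ref{thm:limit} bounds the possible gain. To reach a given small gradient norm, any algorithm, sequential or parallel, asymptotically needs at least $86\%$ of the rounds used by OGM-G and at least $93\%$ of those used by Lemniscate.

The main idea is a change of variables. We regularize a hard function with a separate parameter $\tau_s$ on the subspace revealed in each round. The resulting optimal value $U(\tau)$ is convex in $\tau$ and concave in $1/\tau$, which is what~\eqref{eq:L1} expresses. Conversely, these two properties suffice to rebuild an equally hard function with one coordinate per round.

These results have limitations. The program is infinite-dimensional, and we have no closed form for its value in the gradient norm problems. We give no bound on the width needed to approach $v_N$. The exact gradient norm complexity at width one, which is the question raised in~\cite{GJP}, is only shown to lie between $v_N$ and $r^{\rm seq}_N$.

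\paragraph{Outline.} Section~\ref{sec:prelim} collects background and discusses earlier work. Sections~\ref{sec:lp}--\ref{sec:limit} prove Theorems~\ref{thm:lp}--\ref{thm:limit} in turn. The appendices contain the reduction for randomized algorithms and the convergence of finite truncations of the program.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Moreau envelopes.}
A function $f$ on a Hilbert space $\mathcal H$ is convex and $1$-smooth if and only if it is the envelope $f(x)=\min_y h(y)+\frac12\|x-y\|^2$ of a closed proper convex function $h$; see~\cite{BC}. The two functions have the same infimum and the same minimizers, and
\begin{equation}\label{eq:moreau}
g\in\partial h(y)\iff g=\nabla f(y+g),\qquad\text{in which case}\quad f(y+g)=h(y)+\tfrac12\|g\|^2 .
\end{equation}
We often use $f(x)-\inf f\ge\frac12\|\nabla f(x)\|^2$. Both initial conditions imply $f(0)-f_\star\le1$.

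\paragraph{Chains.}
A \emph{chain} of length $N$ is a convex $1$-smooth function $f$ on a Hilbert space $\mathcal H$, with $f_\star:=\inf f$ finite, together with closed subspaces
\[
\{0\}=V_0\subseteq V_1\subseteq\dots\subseteq V_{N+2}=\mathcal H
\qquad\text{such that}\qquad
\nabla f(V_t)\subseteq V_{t+1}\quad\forall t\le N+1 .
\]
Its \emph{value} is $\inf_{x\in V_N}\E(f,x)$. It is \emph{admissible} if it satisfies the initial condition; for $\FG$ we do not require a minimizer. It is \emph{scalar} if $\mathcal H=\R^{N+2}$ and $V_t=\operatorname{span}\{e_0,\dots,e_{t-1}\}$. We write $P_t$ for the orthogonal projection onto $V_t$. The rescaling $f(cx)/c^2$ preserves chains and divides both the value and the initial quantity by $c^2$.

\paragraph{Certificates for fixed-step methods.}
A unit lower triangular matrix $W$, indexed by $0,\dots,M$, defines the method $x_j=-\sum_{i<j}W_{j,i}g_i$ with $g_i=\nabla f(x_i)$. Recall that $\theta_0=1$, that $\theta_i^2-\theta_i=\theta_{i-1}^2$ for $0<i<N$, and that $\theta_N^2-\theta_N=2\theta_{N-1}^2$, taking positive roots. The number $\Omega_N$ is defined by the existence of $1=\rho_0>\dots>\rho_{N+1}=0$ with $\Omega_N(\rho_i-\rho_{i+1})^2=\rho_i(1-\rho_{i+1}^2)$. By~\cite{KF16,KRD},
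\begin{equation}\label{eq:rates}
1/\theta_N^2\le2/(N+1)^2,\qquad 1/\Omega_N^2\le\varpi^4/(N+1)^4 .
\end{equation}
Call $A$ a \emph{multiplier matrix} if it is nonsingular, has nonpositive off-diagonal entries, and satisfies $A\one\ge0$ and $A^\top\one\ge0$. The next proposition is used only in Section~\ref{sec:gap}.

\begin{proposition}[\cite{GJP}]\label{prop:gjp}
Consider $\FG$ or $\DG$.
\begin{enumerate}
\item[(i)] The worst-case performance of $x_M$ is the infimum of those $r>0$ for which some multiplier matrix $A$, with $A^\top\one=re_0$ in the case $\FG$, satisfies
\begin{equation}\label{eq:cert}
2\ip{Az}{Wz}\ge(\one^\top Az)^2/r+z_M^2\qquad\forall z\in\R^{M+1}.
\end{equation}
\item[(ii)] Every principal submatrix of a multiplier matrix has a nonnegative inverse, each column of which attains its maximum on the diagonal.
\item[(iii)] Let $0=E_{-1}\le\dots\le E_N=1$ and $D_0\ge\dots\ge D_N>D_{N+1}=0$. If $(E_t-E_{t-1})^2+(D_t-D_{t+1})^2\le2mE_tD_t$ for $0\le t\le N$, then $m\ge1/\Omega_N$.
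\item[(iv)] Let $W^\star$ be the optimal $N$-step method. There are $\lambda>0$ and a multiplier matrix $A$ with $A_{N,0}<0$ such that, for every $N$-step method $W$ and every convex $1$-smooth $f$ satisfying the initial condition,
\begin{equation}\label{eq:lagr}
r^{\rm seq}_N-\tfrac12\|g_N\|^2\ \ge\ \lambda\bigl(f(x_N)-f_\star-\tfrac12\|g_N\|^2\bigr)+\operatorname{tr}\bigl(A^\top(W-W^\star)G\bigr),
\end{equation}
where $G_{i,j}=\ip{g_i}{g_j}$. For $\FG$, no minimizer is needed.
\end{enumerate}
\end{proposition}

Part (i) restates Propositions 4.1, 4.2, 5.1, and 5.2 of~\cite{GJP} with $A=-\Lambda$. Averaging with the strictly feasible points of their Appendix~B makes $A$ nonsingular. Part (ii) follows from their Lemma~2.4, and (iii) is the polar-coordinate step in the proof of their Lemma~5.6. For (iv), write their certificate identity with the optimal multipliers of their Appendix~E and an arbitrary $W$. The slack matrix changes by $\operatorname{sym}(A^\top(W-W^\star))$, and we keep only one of the nonnegative terms, whose multiplier is $\lambda=(A\one)_N$.

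\subsection{Related Work}

\paragraph{Exact complexity.}
For quadratics, Nemirovsky~\cite{Nem92} reduced oracle complexity to extremal problems for polynomials. These give the correct orders for $\FG$ and $\DG$, with leading constants $1/4$ and $\pi^2/16$. Theorem~\ref{thm:lp} can be viewed as a counterpart of that reduction for general smooth convex functions. Exact lower bounds for nonquadratic classes are known for the final function value and the final distance~\cite{Drori17,DT22,Drori26,VGGT}. They are proved by constructing a function that matches a particular method, and Drori and Taylor~\cite{DT22} give sufficient conditions for a finite data set to extend to a zero-chain function. Our conditions are necessary as well as sufficient, and require no candidate method. Limits on gradient norm reduction without a known horizon are studied in~\cite{VG}.

\paragraph{Performance estimation.}
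The worst case of a given fixed-step method is the value of a semidefinite program~\cite{DT14,THG17}. Optimizing over the method has been approached by subspace-search elimination~\cite{DT20}, by branch-and-bound~\cite{DGVR24}, and by triangular factorization~\cite{GJP}. The interpolation step in Lemma~\ref{lem:compact} follows~\cite{THG17}, and Lemma~\ref{lem:width} is a block version of the argument in~\cite{GJP}.

\paragraph{Parallel and randomized lower bounds.}
Lower bounds on the number of rounds go back to~\cite{Nem94}; see~\cite{DG20} for smooth problems. These results concern orders of growth. We take the notion of a zero-chain and the use of random rotations from~\cite{WS16,CDHS20}. The additional step needed here is to make an arbitrary chain robust without losing any constant factor. Randomization in the sequential model is studied in~\cite{Rand26}.

\section{The Linear Program}\label{sec:lp}
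We pass from fixed-step methods to chains, from chains to feasible points, and from feasible points to scalar chains.

\subsection{From Methods to Chains}

\begin{lemma}\label{lem:compact}
There is an admissible chain of value at least $r^{\rm sel}_N$.
\end{lemma}
\begin{proof}
Define countable sets of formal queries as follows. The set $Q_0$ consists of the origin. For $1\le t\le N$, the set $Q_t$ consists of all finite rational linear combinations of the gradients at queries in $Q_0\cup\dots\cup Q_{t-1}$. Exhaust $\bigcup_tQ_t$ by increasing finite sets $S_k$, each containing every query on which its members depend. Each $S_k$ is a parallel fixed-step method. Hence some instance $f^k$, with minimum value zero, has $\E\ge r^{\rm sel}_N-1/k$ at every query of $S_k$.

Evaluating a formal query $i$ on $f^k$ gives a point, a gradient, and a value $(x_i^k,g_i^k,f_i^k)$. For fixed $i$, these are bounded uniformly in $k$, by smoothness and induction on the round. Under the distance condition, we add one index for the triple $(x_\star^k,0,0)$. Along a diagonal subsequence, all values and all inner products converge. The limiting inner products form a positive semidefinite kernel, so they are realized by vectors $x_i,g_i$ in a Hilbert space $\mathcal H$. The linear relations defining the queries persist.

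Let $f_i$ be the limiting values, and put $y_i=x_i-g_i$ and $h_i=f_i-\frac12\|g_i\|^2$. By~\eqref{eq:moreau}, the inequalities $h_i\ge0$ and $h_i\ge h_j+\ip{g_j}{y_i-y_j}$ hold for each $k$, and hence in the limit. Therefore
\[
h(y)=\max\Bigl\{0,\ \sup_j\bigl(h_j+\ip{g_j}{y-y_j}\bigr)\Bigr\}
\]
satisfies $h(y_i)=h_i$ and $g_i\in\partial h(y_i)$. Its envelope $f$ is nonnegative and interpolates all the triples, so it satisfies the initial condition. Under the distance condition, $f_\star=0$.

For $t\le N+1$, let $V_t$ be the closed span of the gradients from rounds before $t$. For $t\le N$, the points $x_i$ with $i\in Q_t$ are dense in $V_t$. Continuity now gives $\nabla f(V_t)\subseteq V_{t+1}$ and $\E(f,\cdot)\ge r^{\rm sel}_N$ on $V_N$.
\end{proof}

\subsection{From Chains to Feasible Points}

\begin{lemma}\label{lem:transform}
If an admissible chain has value $r$, then~\eqref{eq:L1}--\eqref{eq:L4} are feasible with this $r$.
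\end{lemma}
\begin{proof}
Let the chain be the envelope of $h$, with $\inf h=0$, and put $\Pi_s=P_{s+1}-P_s$. Define
\[
U(\tau)=\min_y\ h(y)+\sum_s\frac{\|\Pi_sy\|^2}{2\tau_s}.
\]
The unique minimizer $y$ is characterized by $\Pi_sy=-\tau_s\Pi_sg$ for all $s$, for some $g\in\partial h(y)$. Set $a_s(\tau)=\frac12\|\Pi_sg\|^2$, so that $U(\tau)=h(y)+\sum_s\tau_sa_s(\tau)$.

Using $y$ as a trial point in the definition of $U(\tau')$ gives the upper bound in~\eqref{eq:L1}. Replacing $h$ there by its minorant $h(y)+\ip g{\cdot-y}$ gives $U(\tau')\ge h(y)+\sum_s(2\tau_s-\tau_s')a_s(\tau)$, which is the lower bound. Constraint~\eqref{eq:L3} follows from $U(\one)=f(0)$, or from the trial point $x_\star$.

By~\eqref{eq:moreau}, the point $x=y+g$ satisfies
\begin{equation}\label{eq:x}
\nabla f(x)=g,\qquad \Pi_sx=(1-\tau_s)\Pi_sg,\qquad f(x)=U(\tau)-\sum_s(\tau_s-1)a_s(\tau).
\end{equation}
Suppose first that $\tau_s=1$ for all $s\ge t$. Then $x\in V_t$, so $g$ and $y$ lie in $V_{t+1}$. The optimality conditions with $s>t$ read $0=0$. Hence the same $y$, $g$, and $x$ are obtained for arbitrary values of $\tau_{t+1},\dots,\tau_{N+1}$. This proves~\eqref{eq:L2}. It also shows that $x\in V_N$ whenever $\tau_N=1$, so~\eqref{eq:x} gives~\eqref{eq:L4}.
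\end{proof}

\subsection{From Feasible Points to Scalar Chains}

The next lemma inverts this construction. Its first step shows that the linear constraints~\eqref{eq:L1} imply the interpolation inequalities for the square roots of the variables $a_s$.

\begin{lemma}\label{lem:realize}
If $(U,a,r)$ is feasible, then some admissible scalar chain has value at least $r$.
\end{lemma}
\begin{proof}
\emph{Step 1: interpolation.} Put
\[
\gamma_s(\tau)=\sqrt{2a_s(\tau)},\qquad y_s(\tau)=\tau_s\gamma_s(\tau),\qquad h_\tau=U(\tau)-\sum_s\tau_sa_s(\tau).
\]
For any $\ell\in(0,\infty)^{N+2}$, apply the lower bound in~\eqref{eq:L1} to the pair $(\tau,\ell)$ and the upper bound to $(\tau',\ell)$. This gives
\[
h_\tau+\ip{\gamma(\tau)}{y(\tau)}-\sum_s\frac{\ell_s\gamma_s(\tau)^2}2\ \le\ U(\ell)\ \le\ h_{\tau'}+\sum_s\frac{y_s(\tau')^2}{2\ell_s}.
\]
Sending every $\ell_s$ to infinity in the second inequality shows $h_{\tau'}\ge0$. Since $\inf_{\ell>0}\frac12(\ell\alpha^2+\beta^2/\ell)=\alpha\beta$ for $\alpha,\beta\ge0$, optimizing over $\ell$ gives
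\[
h_{\tau'}\ge h_\tau+\ip{\gamma(\tau)}{y(\tau)-y(\tau')} .
\]
Define $h(z)=+\infty$ outside the nonnegative orthant, and
\[
h(z)=\max\Bigl\{0,\ \sup_\tau\bigl(h_\tau+\ip{\gamma(\tau)}{y(\tau)-z}\bigr)\Bigr\}\qquad\forall z\ge0 .
\]
Then $h(y(\tau))=h_\tau$ and $-\gamma(\tau)\in\partial h(y(\tau))$. Let $f\ge0$ be the envelope of $h$.

\emph{Step 2: admissibility.} By~\eqref{eq:moreau}, $f(0)=U(\one)$, which settles $\FG$. Under the distance condition, $h_{c\one}+\|y(c\one)\|^2/(2c)\le1/c$. Any limit point of $y(c\one)$ as $c\to\infty$ is therefore a zero of $h$ with squared norm at most $2$. In particular, $f_\star=0$ in this case.

\emph{Step 3: approximation of an arbitrary point.} Fix $x\in\R^{N+2}$, and put $\gamma=-\nabla f(x)$ and $y=x+\gamma$. Then $-\gamma\in\partial h(y)$. Thus $y\ge0$, and $\gamma\ge0$ because $h$ is nonincreasing on the orthant. Partition the indices into
\[
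I=\{s:y_s=0<\gamma_s\},\qquad J=\{s:\gamma_s=0<y_s\},
\]
and the remaining set $R$. For $\eta,b>0$, define $\tau_s=\eta$ on $I$, $\tau_s=1/(\eta b)$ on $J$, and $\tau_s=y_s/\gamma_s$ on $R$, where $0/0=1$. Write $\hat y=y(\tau)$ and $\hat\gamma=\gamma(\tau)$. Monotonicity of $\partial h$ gives $\ip{\hat y-y}{\hat\gamma-\gamma}\le0$. Using $2\alpha(\alpha-\beta)\ge\alpha^2-\beta^2$ on $I$ and $J$, we obtain
\[
\frac2\eta\sum_{s\in R}\tau_s(\hat\gamma_s-\gamma_s)^2+\|\hat\gamma_I\|^2+b\|\hat y_J\|^2\le\|\gamma_I\|^2+b\|y_J\|^2 .
\]
Let $\eta\to0$ with $b$ fixed. Then $\hat\gamma_R\to\gamma_R$, $\hat y_R\to y_R$, and $\hat\gamma_J=\eta b\hat y_J\to0$. Also $h(\hat y)\le h(y)+\ip{\hat\gamma}{y-\hat y}$, and the terms of this inner product indexed by $I$ are nonpositive. Hence
\begin{equation}\label{eq:limsup}
\limsup\|\hat\gamma\|^2\le\|\gamma\|^2+b\|y\|^2,\qquad\limsup h(\hat y)\le h(y).
\end{equation}

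\emph{Step 4: chain property and value.} Let $x\in V_t$. For $s\ge t$ we have $y_s=\gamma_s$, so $s\in R$ and $\tau_s=1$. By~\eqref{eq:L2}, $\hat\gamma_s=0$ for $s>t$, and hence $\gamma_s=0$ for $s>t$. Thus $f$ is a scalar chain.

If $t=N$, then~\eqref{eq:L4} applies to $\tau$. It reads $r\le\frac12\|\hat\gamma\|^2$ or $r\le h(\hat y)+\frac12\|\hat\gamma\|^2$, according to the problem. Applying~\eqref{eq:limsup} and letting $b\to0$ gives $r\le\E(f,x)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lp}}

The last ingredient is proved in Appendix~\ref{app:random}.

\begin{proposition}\label{prop:random}
The value of every admissible scalar chain is at most $r^{\rm rand}_N$.
\end{proposition}

Let $c$ and $c_{\rm sc}$ be the suprema of the values of admissible chains and of admissible scalar chains. Lemmas~\ref{lem:compact}--\ref{lem:realize} and Proposition~\ref{prop:random} give
\[
r^{\rm rand}_N\le r^{\rm det}_N\le r^{\rm sel}_N\le c\le v_N\le c_{\rm sc}\le r^{\rm rand}_N .
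\]
So all these quantities are equal. Applying Lemmas~\ref{lem:transform} and~\ref{lem:realize} to the chain of Lemma~\ref{lem:compact} produces a scalar chain attaining the common value.\qed

\medskip
The value can also be approached by finite programs, as shown in Appendix~\ref{app:finite}.

\begin{proposition}\label{prop:finite}
Enumerate the rational points of $(0,\infty)^{N+2}$, and keep only the variables and constraints that involve the first $k$ of them. The values of these finite linear programs decrease to $v_N$ as $k\to\infty$.
\end{proposition}

\section{Comparison with OGM-G and Lemniscate Acceleration}\label{sec:gap}

Throughout this section, the problem is $\FG$ or $\DG$.

\subsection{Projection onto Rounds}

We compress a certificate for a method of any width to two numbers per round.

\begin{lemma}\label{lem:width}
Every parallel fixed-step method with $N$ rounds and a prescribed output has worst-case performance at least $r^{\rm seq}_N$.
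\end{lemma}
\begin{proof}
By repeating and discarding queries, we may assume that the output is the only query of round $N$. Number the queries $0,\dots,M$ in the order of their rounds. The method is then given by a unit lower triangular $W$ whose off-diagonal entry $W_{j,i}$ vanishes unless $i$ belongs to an earlier round than $j$. Take $(A,r)$ as in Proposition~\ref{prop:gjp}(i). It suffices to show $r\ge r^{\rm seq}_N$.

Let $S_t$ be the set of indices in rounds $t,\dots,N$. Let $u^t\ge0$ be the vector supported on $S_t$ for which $Au^t$ agrees with $e_M$ on $S_t$, and let $u^{N+1}=0$. Define
\[
c^t=e_M-Au^{t+1},\qquad E_t=\one^\top c^t,\qquad D_t=u^t_M .
\]
The vector $c^t$ is nonnegative and supported on rounds $0,\dots,t$. We have $E_{-1}=0$, $E_N=1$, and $D_N>D_{N+1}=0$. By Proposition~\ref{prop:gjp}(ii), $D_t$ is the largest entry of $u^t$.

Fix $t$ and put $z=u^t-u^{t+1}$, which is supported on $S_t$. The vector $Az=c^t-c^{t-1}$ equals $c^t$ on round $t$ and vanishes on later rounds. Hence $z\ge0$, which gives $D_t\ge D_{t+1}$ and $E_t-E_{t-1}=\one^\top Az\ge0$. The vector $Wz$ vanishes before round $t$ and equals $u^t$ on round $t$. Substituting in~\eqref{eq:cert} yields
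\begin{equation}\label{eq:path}
\frac{(E_t-E_{t-1})^2}r+(D_t-D_{t+1})^2\ \le\ 2\sum_{j\text{ in round }t}c^t_ju^t_j\ \le\ 2E_tD_t .
\end{equation}
For $\DG$, apply Proposition~\ref{prop:gjp}(iii) to the sequences $E_t$ and $\sqrt r\,D_t$ with $m=\sqrt r$. This gives $r\ge1/\Omega_N^2$.

For $\FG$, the identity $\one^\top A=re_0^\top$ gives $u^0_0=1/r$ and $E_t=1$ for $t\ge0$. For $t\ge1$, \eqref{eq:path} becomes $D_t-\sqrt{2D_t}\le D_{t+1}$. Induction gives $D_{N-i}\le2\theta_i^2$ for $i<N$. Round $0$ has a single index, so at $t=0$ the middle term of~\eqref{eq:path} is $2/r$. Thus $D_0-D_1\le r^{-1/2}$, and
\[
r^{-1}=u_0^0\le D_0\le2\theta_{N-1}^2+r^{-1/2}.
\]
This implies $r^{-1/2}\le\theta_N$.
\end{proof}

\subsection{No Chain Attains the Fixed-Step Rate}

\begin{lemma}\label{lem:strict}
Every admissible chain has value strictly less than $r^{\rm seq}_N$.
\end{lemma}
\begin{proof}
Put $r=r^{\rm seq}_N$, and suppose that $\frac12\|\nabla f\|^2\ge r$ on $V_N$. Every $N$-step method $W$ has $x_N\in V_N$, so the left side of~\eqref{eq:lagr} is nonpositive for every $W$.

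Taking $W=W^\star$ forces $f(x_N)-f_\star=\frac12\|g_N\|^2=r$. Every $x\in V_N$ satisfies $f(x)-f_\star\ge\frac12\|\nabla f(x)\|^2\ge r$. So $x_N$ minimizes $f$ on $V_N$. Since $g_0\in V_N$, the Gram matrix $G^\star$ of this run has $G^\star_{N,0}=0$.

Now take $W=W^\star+\alpha e_je_0^\top$ with $1\le j\le N$. Then~\eqref{eq:lagr} gives $\alpha(AGe_0)_j\le0$. The matrix $G$ depends continuously on $\alpha$, so letting $\alpha\to0$ from both sides gives $(AG^\star e_0)_j=0$. Hence $G^\star e_0$ is a multiple of $u=A^{-1}e_0\ge0$. As $G^\star_{0,0}\ge2r$, this multiple is nonzero and $u_0>0$. The last row of $Au=e_0$ gives $A_{N,N}u_N\ge-A_{N,0}u_0>0$. Thus $G^\star_{N,0}\ne0$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}
Lemma~\ref{lem:width} gives $r^{\rm lin}_N=r^{\rm seq}_N$. By Theorem~\ref{thm:lp}, some admissible chain has value $v_N$. Lemma~\ref{lem:strict} then gives $v_N<r^{\rm seq}_N$.\qed

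\section{The Leading Constants}\label{sec:limit}

One construction of long chains yields both the explicit lower bounds and the existence of the limits.

\subsection{Chains from Convex Profiles}

Let $\Phi\colon\R^{N+1}_+\to\R$ be convex and satisfy, for some $C\ge1$,
\begin{equation}\label{eq:profile}
0<\Phi(0)\le C,\qquad \sigma/C\le\Phi(w)-\Phi(w+\sigma e_i)\le C\sigma\qquad\forall w\ge0,\ \sigma\ge0,\ 0\le i\le N .
\end{equation}
Given a step $\omega>0$ and a vector $w\ge0$, set $\psi_0(w)=0$ and
\begin{equation}\label{eq:rec}
\sigma_i(w)=\min\{\sigma\ge0:\Phi(P_iw+\sigma e_i)\le\psi_i(w)\},\qquad\psi_{i+1}(w)=\psi_i(w)+\omega\,\sigma_i(w)^2 .
\end{equation}
Up to sign and scale, $P_iw+\sigma_i(w)e_i$ will be a gradient available in round $i$. The hypothesis of the next lemma ensures that no small vector is a gradient on $V_N$.

\begin{lemma}\label{lem:profile}
For every $C\ge1$ there is $\omega_0>0$ with the following property. Let $\omega\le\omega_0$, $N\omega\le C$, and $0<\varepsilon\le C$. Suppose that $\Phi$ satisfies~\eqref{eq:profile}, that $\Phi\ge\Phi(0)-\ip\xi\cdot$ for a vector $\xi$, and that
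\begin{equation}\label{eq:margin}
\Phi(P_Nw)-\psi_N(w)\ge1/C\qquad\forall w\in B:=\{w\ge0:\|w\|^2\le\varepsilon^2\omega\}.
\end{equation}
Then $v_N^{\FG}\ge\varepsilon^2\omega^2/(2\Phi(0))$ and $v_N^{\DG}\ge\varepsilon^2\omega^3/\|\xi\|^2$.
\end{lemma}
\begin{proof}
All implied constants depend only on $C$. For $\psi\ge0$, let $S_i(w,\psi)$ be the minimum in~\eqref{eq:rec} with $\psi$ in place of $\psi_i(w)$. This function is jointly convex and takes values in $[0,C^2]$. It is $C$-Lipschitz in $\psi$ and $C^2$-Lipschitz in $P_iw$ for the $\ell^1$ norm. For small $\omega$ and $0\le\alpha\le C^2\omega$, the jointly convex functions $\psi+\omega S_i^2$ and $\psi+\alpha S_i$ are therefore nondecreasing in $\psi$. By induction, $\psi_i$ and $\psi_i+\alpha\sigma_i$ are convex functions of $w$. The discrete Gronwall inequality and $N\omega\le C$ give
\begin{equation}\label{eq:lip}
|\sigma_i(w')-\sigma_i(w)|=O\bigl(\|P_i(w'-w)\|_1\bigr)=O\bigl(\|P_i(w'-w)\|/\sqrt\omega\bigr).
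\end{equation}

Put $\eta=1/(4C^3)$ and define
\[
b_i(w)=P_iw+\sigma_i(w)e_i,\qquad\Psi_i(w)=\psi_i(w)+\frac\eta\omega\|P_iw\|^2+\eta\,i\omega,
\]
\[
H_t(z)=\max\Bigl\{-\Phi(0),\ \max_{i\le t,\ w\in B}\bigl(-\ip{b_i(w)}z-\Psi_i(w)\bigr)\Bigr\},\qquad H=H_N .
\]
We regard the constant piece as having $b=0$. Since $\Phi(b_i(w))\le\Psi_i(w)$, a piece with slope $-b$ is at most $-\ip bz-\Phi(b)$. Hence $H(\xi)=-\Phi(0)=\min H$. Also $H(0)\le0$.

Let $f$ be the envelope of $y\mapsto\omega^{-2}H(\omega^{3/2}y)$ on $\R^{N+1}$. It is minimized at $\omega^{-3/2}\xi$, and $f(0)-f_\star\le\Phi(0)/\omega^2$. By~\eqref{eq:moreau},
\[
\nabla f(x)=-b/\sqrt\omega\iff-b\in\partial H(z)\ \text{ for }\ z=\omega^{3/2}x+\omega b .
\]
We show that $f$ is a chain for the coordinate subspaces and that $\|\nabla f\|>\varepsilon$ on $V_N$. The lemma then follows from Theorem~\ref{thm:lp} after rescaling.

\emph{Chain property.} Let $x\in V_t$ with $t<N$, and solve the preceding inclusion with $H_t$ in place of $H$. Then $b$ is a convex combination of vectors from pieces active in $H_t$ at $z$. Hence $b,z\in V_{t+1}$, and $z_t=\omega\ip b{e_t}\ge0$. It suffices to show $H(z)=H_t(z)$, since then $-b\in\partial H(z)$.

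Put $M(w)=\ip{b_t(w)}z+\Psi_t(w)$, so that $M\ge-H_t(z)$ on $B$. For $i>t$ and $w'\in B$,
\begin{equation}\label{eq:later}
\ip{b_i(w')}z+\Psi_i(w')\ge M(w')+\sigma_t(w')\bigl(\omega\sigma_t(w')-z_t\bigr)+\eta\omega .
\end{equation}
If $z_t=0$, the right side is at least $-H_t(z)$, as required. Otherwise, some active piece $(t,w)$ satisfies $z_t\le\omega\sigma_t(w)$. Then $w$ minimizes $M$ on $B$, with value $-H_t(z)$, and $M-\frac\eta\omega\|P_t\cdot\|^2$ is convex. With $D=\|P_t(w'-w)\|/\sqrt\omega$, this gives $M(w')\ge-H_t(z)+\eta D^2$. By~\eqref{eq:lip}, the right side of~\eqref{eq:later} exceeds $-H_t(z)$ by at least
\[
\eta D^2-O(\omega D)+\eta\omega .
\]
For small $\omega$, this is nonnegative for every $D$.

\emph{Gradient norm.} Let $x\in V_N$, and suppose that $\|\nabla f(x)\|\le\varepsilon$. The corresponding $b$ lies in $B$, and $0\le z_N\le\varepsilon\omega^{3/2}$. Averaging the active pieces and using the convexity of $\Phi$ gives $H(z)\le-\ip bz-\Phi(b)$. The piece $(N,b)$ gives $H(z)\ge-\ip{P_Nb}z-z_N\sigma_N(b)-\Psi_N(b)$. Hence $\Phi(b)\le\Psi_N(b)+z_N\sigma_N(b)$. Since $\Phi(P_Nb)\le\Phi(b)+C\varepsilon\sqrt\omega$, we conclude that
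\[
\Phi(P_Nb)-\psi_N(b)\le\eta(C^2+C)+O(\sqrt\omega)\le\frac1{2C}+O(\sqrt\omega).
\]
This contradicts~\eqref{eq:margin} for small $\omega$.
\end{proof}

\subsection{Affine Profiles}

For affine $\Phi$, the recursion~\eqref{eq:rec} discretizes a controlled Riccati equation. The polynomial $R$ below comes from the extremal functions of an inequality of Bliss~\cite{Bliss}.

\begin{lemma}\label{lem:affine}
One has $\liminf N^2v_N^{\FG}\ge3/2$ and $\liminf N^4v_N^{\DG}\ge36$.
\end{lemma}
\begin{proof}
Let $\rho\colon[1,\infty)\to\R$ be continuously differentiable, with $\rho'>0$ and $\rho(s)\le s$. Let $\Delta>0$ satisfy $1/\Delta\ge\rho(1)$. Define a clock $t(s)$ and a positive continuous function $\xi$ by
\[
t(1)=0,\qquad t'(s)=\sqrt{\rho'(s)/s^3},\qquad\xi(t(s))=(\rho'(s)s^3)^{-1/4}.
\]
Then $t'/\xi^2=\rho'$ and $\xi^2t'=s^{-3}$. Fix $S>1$ and put $T=t(S)$, so that $\int_0^T\xi^2\,dt\le\frac12$. For a control $p\ge0$ in $L^2(0,T)$, consider
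\begin{equation}\label{eq:riccati}
\frac{d\Gamma}{dt}=-\xi p-\frac{\Gamma_+^2}{\xi^2},\qquad\Gamma(0)=\Delta .
\end{equation}

Primes denote derivatives in $s$. While $\Gamma>0$, we have $(1/\Gamma-\rho)'=\xi pt'/\Gamma^2\ge0$. So $u=s/(s-\rho+1/\Gamma)$ satisfies $0<u\le\min\{1,s\Gamma\}$, and
\[
u'=\frac{u(1-u)}s-\frac{u^2}{s\Gamma^2}\,\xi pt'\ \ge\ \frac{u(1-u)}s-p\sqrt{t'/s}.
\]
Let $R(u)=2u^2-\frac43u^3$, whose derivative is $4u(1-u)$. Then
\[
\bigl(R(u)\bigr)'+p^2t'\ \ge\ \Bigl(\frac{2u(1-u)}{\sqrt s}-p\sqrt{t'}\Bigr)^2\ \ge\ 0 .
\]
Fix $\varepsilon>0$ with $\varepsilon^2<R(u(1))$. If $\int_0^Tp^2\,dt\le\varepsilon^2$, then $R(u)\ge R(u(1))-\varepsilon^2$ as long as $\Gamma>0$. Since $\Gamma\ge u/S$, it follows that $\Gamma$ is bounded below on $[0,T]$ by a positive constant independent of $p$.

Take $\omega=T/N$ and $\Phi(w)=\Delta-\sum_i\xi(i\omega)w_i$. The numbers $\Gamma_i=\Phi(P_iw)-\psi_i(w)$ satisfy
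\[
\Gamma_{i+1}=\Gamma_i-\xi(i\omega)w_i-\omega(\Gamma_i)_+^2/\xi(i\omega)^2 .
\]
This is Euler's scheme for~\eqref{eq:riccati} with $p=w_i/\omega$ on $[i\omega,(i+1)\omega)$, and $\int p^2\le\varepsilon^2$ for $w\in B$. The solutions of~\eqref{eq:riccati} for these controls are uniformly $\frac12$-H\"older. By Gronwall's inequality, the error of the scheme tends to zero uniformly in $w\in B$. So~\eqref{eq:margin} holds for a fixed $C$ and all large $N$. Apply Lemma~\ref{lem:profile}, and then let $\varepsilon^2\to R(u(1))$ and $S\to\infty$. This gives
\[
\liminf N^2v_N^{\FG}\ge\frac{R(u(1))\,t(\infty)^2}{2\Delta},\qquad\liminf N^4v_N^{\DG}\ge2R(u(1))\,t(\infty)^4 .
\]

For the first bound, take $\rho(s)=s$ and $\Delta=\frac34$. Then $t(\infty)=2$, $u(1)=\frac34$, and $R(\frac34)=\frac9{16}$, which gives $\frac32$.

For the second, take $\rho(s)=\frac{3\sqrt3}2(1-s^{-2})$ for $s\le\sqrt3$ and $\rho(s)=s$ afterward. The first branch is concave and tangent to the second at $\sqrt3$, so $\rho$ is allowed. Here $t(\infty)=3^{-1/4}+2\cdot3^{-1/4}=3^{3/4}$. As $\Delta\to\infty$, we have $u(1)\to1$, and the bound tends to $2\cdot\frac23\cdot27=36$.
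\end{proof}

\subsection{Refining an Optimal Chain}

Let $j=2$ for $\FG$ and $j=4$ for $\DG$. We turn an optimal chain of length $n$ into a profile for much longer chains.

\begin{lemma}\label{lem:refine}
Fix $0<\delta<1/4$. For all sufficiently large $n$,
\[
\liminf_{N\to\infty}N^jv_N\ge(1-\delta)^3\bigl(n-2\lceil\delta n\rceil\bigr)^jv_n .
\]
\end{lemma}
\begin{proof}
Let $\bar f$ be an admissible scalar chain of length $n$ and value $v_n$. For small $\eta>0$, put $f=(1-2\eta)\bar f+\frac\eta2\|\cdot\|^2$. This is again an admissible scalar chain, with a unique minimizer $x_\star$. Since $\ip{\nabla\bar f(x)}x\ge\bar f(x)-\bar f(0)\ge-1$, we may choose $\eta$ so that
\[
\|\nabla f\|^2\ge\varepsilon^2:=2(1-\delta)v_n\qquad\text{on }V_n .
\]
The function $\chi=f^*-\frac12\|\cdot\|^2$ is convex, smooth, and coercive. It satisfies $\nabla\chi(g)=x-g$ whenever $g=\nabla f(x)$. Put $k=\lceil\delta n\rceil$, $m=n-k$, and $T=m-k$.

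\emph{Step 1: tilted minimizers.} Let $p\in\operatorname{span}\{e_k,\dots,e_{m-1}\}$ satisfy $\|p\|\le(1-\delta)\varepsilon$ and $\chi(p)\le\chi(0)$. For $t\le m$, let $x_t$ minimize $f-\ip p\cdot$ on $V_t$. Then $g_t=\nabla f(x_t)=P_tp+u_te_t$ for some scalar $u_t$. Write $\chi_t=\chi(g_t)$. Convexity of $\chi$ gives
\begin{equation}\label{eq:incr}
\chi_{t+1}\ge\chi_t+\ip{x_t-g_t}{g_{t+1}-g_t}=\chi_t+u_t^2-u_tp_t .
\end{equation}
The points $x_{k-1}$ and $x_k$ do not depend on $p$. Since $f(x_{k-1})\ge f(x_k)+\frac12\|g_{k-1}-g_k\|^2$, we have
\[
\Delta:=\chi(0)-\chi_k=f(x_k)-f_\star+\tfrac12u_k^2\le\min_{V_{k-1}}f-f_\star .
\]
Thus $\Delta\le1$. For $\DG$, running OGM for $k-1$ steps also shows $\Delta\le2/k^2$. In both problems, Lemma~\ref{lem:affine} gives $\sqrt\Delta=O_\delta(n\varepsilon)$.

Run OGM-G for $k$ steps on $f-\ip p\cdot$, starting from $x_m$. Its output lies in $V_n$, where $\|\nabla f-p\|\ge\delta\varepsilon$. Its initial suboptimality is $f^*(p)-f^*(g_m)=\chi(p)-\chi_m-\frac12u_m^2$. By~\eqref{eq:rates},
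\[
\chi(p)-\chi_m\ge k^2\delta^2\varepsilon^2/4 .
\]
In particular, $\chi_m\le\chi(0)$. Summing~\eqref{eq:incr} therefore shows that $u=(u_k,\dots,u_{m-1})$ satisfies $\|u\|^2-\varepsilon\|u\|\le\Delta$. Hence $\sum_t|u_tp_t|\le\varepsilon(\varepsilon+\sqrt\Delta)=O_\delta(n\varepsilon^2)$. For large $n$, uniformly in $p$, we obtain
\begin{equation}\label{eq:reserve}
\chi(p)-\chi_m-\sum_{t=k}^{m-1}|u_tp_t|\ge\varepsilon^2 .
\end{equation}

\emph{Step 2: the profile.} Fix such an $n$ and a small $\beta>0$. For an integer $M$, let $N+1=TM$ and $\omega=1/M$. Split $0,\dots,N$ into consecutive blocks of size $M$, labeled $k,\dots,m-1$. Let $\bar w_t$ be the sum of the entries of $w$ in block $t$, and define
\[
\Phi(w)=\min\bigl\{\chi(p):p\in\operatorname{span}\{e_k,\dots,e_{m-1}\},\ |p_t|\le\bar w_t\ \forall t\bigr\}-\chi_k-\beta\one^\top w .
\]
The minimum is convex and nonincreasing in $w$. It is Lipschitz in $\bar w$, because its minimizers lie in the bounded set $\{\chi\le\chi(0)\}$. So~\eqref{eq:profile} holds with $C$ independent of $M$, and $\Phi(0)=\Delta$. Since $\nabla\chi(0)=x_\star$, we may take $\xi_i=|\ip{x_\star}{e_t}|+\beta$ for $i$ in block $t$.

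Let $w\ge0$ satisfy $\|w\|^2\le(1-\delta)^2\varepsilon^2\omega$, and let $p$ attain the minimum in $\Phi(P_Nw)$. By Cauchy--Schwarz, $\|p\|\le\|\bar w\|\le(1-\delta)\varepsilon$, so Step~1 applies to $p$. For $i$ in block $t$, the vector $g_t$ is feasible in the minimum defining $\Phi(P_iw+|u_t|e_i)$. Hence $\sigma_i(w)\le|u_t|$ once $\psi_i(w)\ge\chi_t-\chi_k$. Every step raises $\psi_i$ by $O(\omega)$. So if block $t$ starts at the level $\psi$, it ends at a level at most
\[
\max\{\psi,\chi_t-\chi_k\}+u_t^2+O(\omega).
\]
Induction with~\eqref{eq:incr} gives $\psi_N(w)\le\chi_m-\chi_k+\sum_t|u_tp_t|+O(\omega)$, with a constant independent of $M$ and $w$. By~\eqref{eq:reserve},
\[
\Phi(P_Nw)-\psi_N(w)\ge\varepsilon^2-\beta\varepsilon\sqrt T-O(\omega).
\]

Thus Lemma~\ref{lem:profile} applies, with $(1-\delta)\varepsilon$ in place of $\varepsilon$, for small $\beta$ and all large $M$. We have $\Delta\le1$, and for $\DG$ also $\|\xi\|^2\le M(\sqrt2+\beta\sqrt T)^2$. In both problems,
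\[
v_{TM-1}\ge\frac{(1-\delta)^2\varepsilon^2}{M^j(\sqrt2+\beta\sqrt T)^2}.
\]
The sequence $v_N$ is nonincreasing by Theorem~\ref{thm:lp}. Letting $M\to\infty$ and then $\beta\to0$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}
In Lemma~\ref{lem:refine}, take the upper limit as $n\to\infty$ and then let $\delta\to0$. This gives $\liminf N^jv_N\ge\limsup N^jv_N$, so the limits exist. The lower bounds are Lemma~\ref{lem:affine}. The upper bounds follow from $v_N\le r^{\rm seq}_N$ and~\eqref{eq:rates}.\qed

\section{Conclusion}
When the dimension and the finite width are unrestricted, the oracle complexity of each of the three standard smooth convex problems is the value of a linear program. Its feasible points yield hard functions, and fixed-step methods with a final selection approach its value. For the gradient norm, this value lies strictly below the rates of OGM-G and Lemniscate for every $N$, and asymptotically within a factor $4/3$ of them.

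Several questions remain. We have not evaluated the limits in Theorem~\ref{thm:limit}, and the strict inequality of Theorem~\ref{thm:gap} does not by itself pass to the limit. By the proof of Lemma~\ref{lem:refine}, convex profiles suffice to approach both constants, whereas our explicit bounds use only affine ones. It would also be useful to know how the complexity depends on the width. In particular, any lower bound above $v_N$ for sequential algorithms must use the fact that they make only one query per round.

\appendix
\section{Proof of Proposition~\ref{prop:random}}\label{app:random}

Let $f$ be an admissible scalar chain of value $v$, with $f_\star=0$. A randomized algorithm could learn hidden directions from very small coordinates or from very distant queries. We remove both possibilities with cutoffs that vary slowly on a logarithmic scale.

Fix $0<\eta<1/4$, and let $\kappa>0$ be small in terms of $\eta$ and $N$. Choose a smooth nondecreasing $\zeta\colon[0,\infty)\to[0,1]$ that vanishes on $[0,1]$, equals one on $[\Lambda,\infty)$ for some $\Lambda$, and satisfies $|s\zeta'(s)|+|s^2\zeta''(s)|\le\kappa$. A smooth step function of $\log s/\log\Lambda$ works for large $\Lambda$. Finally, let $\delta>0$ be small. Constants in $O(\delta)$ may depend on $N$, $\eta$, and $\Lambda$, but not on $d$.

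\paragraph{Small coordinates.}
For $0\le t\le N$, put
\[
D_t(z)=f(P_{t+2}z)-f(P_{t+1}z),\qquad d_t(z)=\Bigl(\sum_{s\ge t}(|z_s|-\delta)_+^2\Bigr)^{1/2},
\]
and define
\[
\tilde f(z)=f(P_1z)+\sum_{t=0}^N\zeta\bigl(d_t(z)/\delta\bigr)D_t(z).
\]
If $|z_s|<\delta$ for all $s\ge t$, then $\tilde f=\tilde f\circ P_{t+1}$ near $z$.

By the chain property, $D_t$ and $\nabla D_t$ vanish on $V_t$. Hence $|D_t|\le\operatorname{dist}(\cdot,V_t)^2$ and $\|\nabla D_t\|\le2\operatorname{dist}(\cdot,V_t)$, where $\operatorname{dist}(\cdot,V_t)\le d_t+\delta\sqrt{N+2}$. Since $d_t$ is the distance to a convex set, the gradient and Hessian of $\zeta(d_t/\delta)$ have norms at most $\kappa/d_t$ and $\kappa/d_t^2$. They vanish unless $\delta\le d_t\le\Lambda\delta$.

These bounds show that $\tilde f-f$ and its gradient are $O(\delta)$ uniformly. Moreover, the weights $\zeta(d_t/\delta)$ are nonincreasing in $t$. So, almost everywhere, $\nabla^2\tilde f$ is a convex combination of the Hessians of the functions $f\circ P_t$, plus a matrix of norm $O_N(\kappa)$.

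\paragraph{Distant queries.}
Let $Q\in\R^{d\times(N+2)}$ have orthonormal columns $q_0,\dots,q_{N+1}$. Set
\[
F(x)=(1-2\eta)\bigl(1-\zeta(\delta\|x\|)\bigr)\tilde f(Q^\top x)+\frac\eta2\|x\|^2,
\qquad
F_0(x)=(1-2\eta)f(Q^\top x)+\frac\eta2\|x\|^2 .
\]
For small $\delta$, we have $|\tilde f(z)|=O(1+\|z\|^2)$ and $\|\nabla\tilde f(z)\|=O(1+\|z\|)$ with absolute constants. Derivatives of the outer cutoff therefore contribute $O(\kappa)$ to the Hessian of $F$. For small $\kappa$, the function $F$ is $1$-smooth and $\frac\eta2$-strongly convex.

On the ball of radius $1/\delta$, the functions $F$ and $F_0$ and their gradients differ by $O(\delta)$. The function $F_0$ satisfies the initial condition, and its minimizer has norm at most $\sqrt{2/\eta}$. By strong convexity, the minimizers and minimum values of $F$ and $F_0$ differ by $O(\delta)$. So $F$ satisfies the initial condition after a rescaling by $1+O(\delta)$ that does not depend on $Q$.

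Call $x$ \emph{uninformative at time $t$} if $\|x\|>\Lambda/\delta$, or if $|\ip{q_s}x|<\delta$ for all $s\ge t$. We claim that every $x$ that is uninformative at time $N$ satisfies
\begin{equation}\label{eq:hard}
\E(F,x)\ge(1-2\eta)^2v-\eta-O(\sqrt\delta).
\end{equation}
For $\|x\|>1/\delta$ and small $\delta$, this follows from strong convexity, since $v\le1$. Otherwise, let $x'$ be obtained by deleting the components of $x$ along $q_N$ and $q_{N+1}$. Then $\|x-x'\|\le2\delta$ and $z=Q^\top x'\in V_N$. We have $\E(F_0,x')\ge(1-2\eta)^2v-\eta$. For the gradient norm, this uses $\ip{\nabla f(z)}z\ge-1$. For $\DF$, it uses $\min F_0\le F_0(Qx_\star)\le\eta$. In either case $\sqrt{\E(F_0,\cdot)}$ is $1$-Lipschitz, and~\eqref{eq:hard} follows.

\paragraph{Random rotation.}
Fix an algorithm of width $K$ in dimension $d$, and draw $Q$ uniformly. Consider the modified run in which round $t$ is answered with $\tilde f\circ P_{t+1}$ in place of $\tilde f$. Its queries in round $t$ depend only on $q_0,\dots,q_{t-1}$ and the algorithm's randomness. Conditionally on these, each $q_s$ with $s\ge t$ is a uniform unit vector in a space of dimension $d-t$. By Chebyshev's inequality and a union bound, every query is uninformative at the time it is made, except with probability at most
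\[
\frac{KN(N+2)\Lambda^2}{\delta^4(d-N)}.
\]
Outside this exceptional event, the modified answers are the true values and gradients of $F$. The two runs then coincide, and the output satisfies~\eqref{eq:hard}. Averaging over $Q$ gives one instance on which the expected performance is at least the average. Letting $d\to\infty$, then $\delta\to0$, and then $\eta\to0$ gives the lower bound $v$ for every $K$.\qed

\section{Proof of Proposition~\ref{prop:finite}}\label{app:finite}

The values are nonincreasing in $k$ and at least $v_N$. The upper bound in~\eqref{eq:L1}, applied to the pairs $(\tau,2\tau)$ and $(\one,\tau)$, gives
\[
\sum_s\tau_sa_s(\tau)\le2U(\tau),\qquad U(\tau)\le U(\one)+\sum_sa_s(\one)/\tau_s .
\]
Together with $U(\one)\le1$, these inequalities bound each variable for all large $k$, by a quantity that is locally bounded in $\tau$. A diagonal subsequence of optimal solutions therefore converges to a family that satisfies all constraints at rational points, with $r$ equal to the limit of the values.

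For any other $\tau$, choose rational points converging to $\tau$ that keep its unit coordinates equal to one. If $\tau$ is a multiple of $\one$, choose multiples of $\one$. Define $(U(\tau),a(\tau))$ as a subsequential limit along these points. Every constraint passes to the limit, so the resulting family is feasible and $r\le v_N$.\qed

\end{document}
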